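# A Max-Correlation Test under Endogenous Volatility, with a Sharp Doubly Logarithmic Memory Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the bootstrap max-correlation test of Hill and Motegi has asymptotically exact size for martingale differences with almost unrestricted volatility. Volatility may be nonstationary, may have long memory, and may be driven by the sample correlations themselves. Every maximum lag $L_n\to\infty$ with $L_n=O(n^{1-\kappa})$, $\kappa>0$, is allowed, and no mixing condition is imposed. In this class the same bootstrap can be invalid at a fixed lag, and the statistic need not be close in law to the maximum of any Gaussian vector. For a stationary series, the only dependence condition is that the $m$-step variance forecast converge at rate $o(1/\ln\ln m)$. This rate is sharp for polynomially many lags. Ergodicity alone does not suffice for any prescribed diverging lag sequence.

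## 1 Introduction

We study the bootstrap max-correlation test of Hill and Motegi (2020) when volatility is nonstationary, endogenous or extremely persistent. The null model is

$$\epsilon_t=\sigma_te_t,\qquad E[e_t|\mathcal F_{t-1}]=0,\qquad t=1,\dots,n,\tag{1}$$

where $e_t$ is stationary and possibly conditionally heteroskedastic, and $\sigma_t=\sigma_{n,t}$ is a predictable scale. Let $\hat\epsilon_t$ be $\epsilon_t$ itself or a residual. The test statistic is

$$\hat{\mathcal T}_n\equiv\sqrt n\max_{1\le h\le L_n}\frac{|\hat\gamma_n(h)|}{\hat\gamma_n(0)},\qquad \hat\gamma_n(h)\equiv\frac1n\sum_{t=h+1}^n\hat\epsilon_t\hat\epsilon_{t-h}.$$

Hill and Motegi seek a bootstrap theory that needs neither an extreme value limit nor a high dimensional Gaussian approximation. They pass from fixed to increasing lags by a diagonal argument. This yields *some* sequence $L_n\to\infty$, which depends on the process and is not identified. Two questions remain. Does the bootstrap really work where Gaussian approximation fails? And how much must be added to the fixed-lag assumptions when $L_n$ is prescribed? We answer both for model (1).

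First, the test has exact asymptotic size for every $L_n\to\infty$ with $L_n=O(n^{1-\kappa})$. The scale can be any function of the past that is bounded away from zero and infinity, subject to a logarithmic continuity condition at the end of the sample. The class contains processes for which both the fixed-lag bootstrap and Gaussian approximation fail.

Second, the memory condition needed is that $E[e_t^2|\mathcal F_{t-m}]$ approach $E[e_t^2]$ at rate $o(1/\ln\ln m)$. Any rate of larger order than $1/\ln\ln m$ admits a bounded, stationary and ergodic counterexample.

Extreme value theory under dependence usually rests on a condition like that of Berman (1964), with rate $o(1/\ln m)$. For sample autocovariances, Jirak (2011) and Xiao and Wu (2014) prove Gumbel limits, and Zhang, Paparoditis and Politis (2024) prove a Gaussian approximation and bootstrap validity. All assume short memory. Hill (2025) treats the effect of a filter with many lags. The general theory of Chernozhukov, Chetverikov and Kato (2013) has been extended to martingales by Belloni and Oliveira (2018), Kojevnikov and Song (2022), Wu et al. (2026) and Su and Sun (2026). There the approximating Gaussian law has a covariance that is nonrandom or known at time zero. Koike (2019) allows a random covariance, but requires Malliavin smoothness.

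In fixed dimension, Cavaliere and Georgiev (2020) develop bootstrap theory with random limit measures. Boswijk et al. (2021) apply it to nonstationary stochastic volatility under conditions that exclude statistical leverage. We know of no earlier bootstrap theorem for a high dimensional maximum that lets volatility react to the statistic in an essentially arbitrary way.

Our argument starts from a special property of autocovariances. Their quadratic variations, indexed by lag, form a positive definite sequence. Such a sequence can be approximated using only a power of $\ln L_n$ bits. Volatility therefore cannot treat $L_n$ lags individually, and the number of correlations beyond any level is close to the number the bootstrap predicts. The maximum is then decided in the last $n\ln\ln L_n/\ln L_n$ or so observations. Only there must volatility be forecast accurately.

Our null is narrower than that of Hill and Motegi, who allow uncorrelated processes that are not martingale differences. The restriction is natural here, since $\sigma_te_t$ has mean zero for every predictable scale only when $e_t$ is a martingale difference.

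Section 2 states the assumptions and the main theorem. Section 3 treats sharpness, and Section 4 concludes. All proofs are in the Appendix.

We write $L=L_n$ and $\ell\equiv\ln L$. The $L_p$-norm is $\|\cdot\|_p$, and $|\cdot|_1$, $|\cdot|_\infty$ are entrywise norms. $Z$ is standard normal with upper tail $\bar\Phi$. "Wpa1" means with probability approaching one. Positive constants $C,c$ may change from line to line.

## 2 Max-Correlation Test

### 2.1 Assumptions and a Counting Lemma

The pair $(e_t,\mathcal F_t)_{t\in\mathbb Z}$ is stationary, that is, generated by a measure preserving shift. When $r=\infty$, both $r/(r-2)$ and $r/(r-4)$ are read as one.

**Assumption 1** (data generating process).

*a.* $e_t$ is $\mathcal F_t$-measurable, $E[e_t|\mathcal F_{t-1}]=0$, $E[e_t^2]=1$, and $\|e_t\|_r<\infty$ for some $r\in(4,\infty]$.

*b.* $\psi(m)\equiv\|E[e_t^2|\mathcal F_{t-m}]-1\|_{r/(r-2)}=o(1/\ln\ln m)$.

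*c.* $\sigma_t$ is $\mathcal F_{t-1}$-measurable, and $1/B\le\sigma_t\le B$ for a constant $B$.

*d.* Let $q\equiv r/(r-4)$ and

$$\varpi_n(m)\equiv\inf_{\bar\sigma}\Big(\frac1m\sum_{t=n-m+1}^nE|\sigma_t-\bar\sigma|^q\Big)^{1/q},$$

where $\bar\sigma$ ranges over $\mathcal F_{n-m}$-measurable variables. Then $\varpi_n(m_n)\ln(n/m_n)\to0$ whenever $n/\ln n\le m_n=o(n)$.

**Remark 1.** Under $\alpha$-mixing, $\psi(m)=O(\alpha_m^{1-4/r})$, so every polynomial or logarithmic mixing rate suffices for (b). If log-volatility is Gaussian with moving average coefficients $b_j$, then $\psi(m)=O((\sum_{j\ge m}b_j^2)^{1/2})$. This covers every stationary fractional memory parameter, with or without leverage.

**Remark 2.** Condition (d) holds if $E|\sigma_t-\sigma_{t'}|\le C|(t-t')/n|^\theta$ for some $\theta>0$ on the last tenth of the sample. The scale may thus be diffusive or rough, and may jump. Its earlier behavior is restricted only by (c).

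Let $b_n\ge1$ be the bootstrap block size, and $H\equiv\lceil\exp\sqrt\ell\,\rceil$.

**Assumption 2** (lags and blocks). $L_n\to\infty$ and $L_n+b_n=O(n^{1-\kappa})$ for some $\kappa>0$.

**Assumption 3** (filter). $\sum_t(\hat\epsilon_t-\epsilon_t)^2=O_p(1)$, and

$$\max_{H<h\le L}\Big|n^{-1/2}\sum_{t>h}(\hat\epsilon_t\hat\epsilon_{t-h}-\epsilon_t\epsilon_{t-h})\Big|=o_p(\ell^{-1/2}).$$

**Remark 3.** Assumption 3 is void for observed data. It holds for a stable autoregression with intercept and a $\sqrt n$-consistent estimator. To see this, expand the regressors in past errors. Terms older than $H/2$ are geometrically small, and the rest give martingale averages of order $(\ell/n)^{1/2}$ by Lemma A.1.

Set $\epsilon_t=0$ for $t\le0$, and define

$$M_h(t)\equiv\frac1{\sqrt n}\sum_{u\le t}\epsilon_u\epsilon_{u-h},\qquad V_h(t)\equiv\frac1n\sum_{u\le t}\epsilon_u^2\epsilon_{u-h}^2,\qquad \Gamma f(m,v)\equiv E[f(m+\sqrt vZ)].$$

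Let $\mathcal G$ be the class of $C^4$ functions $f:\mathbb R\to(0,1]$ with $|f^{(k)}|\le\ell^{3k}f$ for $k\le4$. It contains smoothed tail indicators. The following result uses no restriction on the memory of volatility.

**Lemma 2.1.** *Let Assumptions 1.a, 1.c and 2 hold. There is a $J$, at most a fixed power of $\ell$, such that wpa1, for all $f\in\mathcal G$,*

$$\Big|\sum_{h\le L}f(M_h(n))-\sum_{h\le L}\Gamma f(0,V_h(n))\Big|\le\frac C\ell\Big(J+\sum_{h\le L}\Gamma f(0,V_h(n))\Big).$$

### 2.2 Bootstrapped P-Value Test

We use the dependent wild bootstrap of Shao (2011). Divide the sample into consecutive blocks of length $b_n$. Let $\varphi_t$ be constant on blocks, with independent $N(0,1)$ values that are independent of the data. Define

$$\hat\rho_n^{(dw)}(h)\equiv\frac1{n\hat\gamma_n(0)}\sum_{t=h+1}^n\varphi_t\{\hat\epsilon_t\hat\epsilon_{t-h}-\hat\gamma_n(h)\},\qquad \hat p_n\equiv P^*\Big(\sqrt n\max_{h\le L}|\hat\rho_n^{(dw)}(h)|\ge\hat{\mathcal T}_n\Big),$$

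where $P^*$ is probability given the data. The ordinary wild bootstrap is the case $b_n=1$. Let $\hat s_n(h)$ be the $P^*$-standard deviation of $\sqrt n\hat\rho_n^{(dw)}(h)$, and

$$\hat\Lambda_n\equiv\sum_{h\le L}2\bar\Phi\big(\hat{\mathcal T}_n/\hat s_n(h)\big).$$

**Theorem 2.2.** *Let Assumptions 1–3 hold.*

*a. $P(\hat p_n<\alpha)\to\alpha$ for every $\alpha\in(0,1)$.*

*b. $\hat\Lambda_n$ converges in law to a standard exponential variable, and $\hat p_n=1-\exp\{-\hat\Lambda_n\}+o_p(1)$.*

**Remark 4.** Part (b) gives the p-value without simulation. No correction for the filter is needed, because the lags it affects do not attain the maximum.

**Remark 5.** The test is consistent. Suppose $\hat\gamma_n(h)$ has a nonzero probability limit for some $h\ge1$, and $n^{-1}\sum\hat\epsilon_t^4=O_p(1)$. Then $\max_h\hat s_n^2(h)=O_p(b_n)$, so a union bound gives $\hat p_n\overset p\to0$.

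**Example 1.** Let $e_t$ be iid signs, and let $\sigma_t=1$ for $t\le n/2$. Afterwards let $\sigma_t=S$. Here $S=1/B$ if the first-half correlation at lag one is significant at level $\alpha$, and $S=\sqrt B$ otherwise, with $B>1$. Assumption 1 holds.

With $L=b_n=1$, the standardized statistic converges to $(Z_1+S^2Z_2)/(1+S^4)^{1/2}$, where $Z_1,Z_2$ are independent standard normals and $Z_1$ determines $S$. The limiting size approaches $2\alpha-\alpha^2$ as $B\to\infty$.

With $L_n\to\infty$ the limiting size is $\alpha$. Yet by Theorem 2.2.b,

$$\hat{\mathcal T}_n^2/(2\ell)=2(1+S^4)/(1+S^2)^2+o_p(1),$$

which has a two-point limit law. The maximum norm of a Gaussian vector has a log-concave distribution function, and no two-point law is a limit of such distributions. Hence no sequence of Gaussian maxima approximates $\hat{\mathcal T}_n$ in Kolmogorov distance.

## 3 Sharpness of the Memory Condition

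At a fixed lag, stationarity, ergodicity and four moments suffice for the martingale central limit theorem. One might therefore suspect that Assumption 1.b is an artifact of our proof. It is not, and neither is 1.d.

**Theorem 3.1.** *Let Assumption 2 hold, let the data be observed, and let $1\le\omega(m)\to\infty$ arbitrarily slowly. Take $r=\infty$.*

*a. There is a universal $p_0>0$ and a bounded, stationary and ergodic martingale difference $e_t$ such that, with $\sigma_t\equiv1$,*

$$\limsup_{n\to\infty}P(\hat p_n<\alpha)\ge p_0\quad\text{for every }\alpha>0.$$

*If $\liminf\ln L_n/\ln n>0$, it can be chosen with $\psi(m)=O(\omega(m)/\ln\ln m)$.*

*b. With $e_t$ iid signs, there is a scale satisfying Assumption 1.c and $\max_{m<n}\varpi_n(m)\ln(n/m)=O(\omega(n))$ such that $P(\hat p_n<\alpha)\to1$ for every $\alpha>0$.*

**Remark 6.** The double logarithm has an arithmetic source. When $kn/\ell$ observations remain, about $e^k$ lags can still attain the maximum. A periodic volatility pattern can raise the variances of any $c\ell$ chosen lags at once, by Dirichlet's pigeonhole argument. It can thus favor all contenders when $k\approx\ln\ell$. If it is active for a fraction $\delta$ of that time, the rate of exceedances is multiplied by about $\exp\{c\delta\ln\ln L\}$, while the critical value barely moves. The proof makes this heuristic precise.

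**Remark 7.** By (a), no prescribed $L_n\to\infty$, however slow, is valid for all ergodic martingale differences. A lag sequence obtained from fixed-lag convergence alone must depend on the process.

## 4 Conclusion

With a diverging number of lags, the bootstrap max-correlation test is valid under volatility feedback that defeats both its fixed-lag version and Gaussian approximation. The price is a doubly logarithmic condition on variance forecasts, and its rate cannot be improved. The results are asymptotic and our error bounds vanish slowly, so we make no claim about finite sample size. We do not treat lags of order $n$, or white noise that is not a martingale difference.

## A Appendix: Proofs

The *variation* of a martingale with increments $x_t$ means $W\equiv\sum_t(x_t^2+E[x_t^2|\text{past}])$. Part (a) below is due to Bercu and Touati (2008).

**Lemma A.1.** *Let $N_1,\dots,N_d$ be martingales starting at zero, with variations $W_1,\dots,W_d$.*

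*a. $P(\max_t|N_1(t)|\ge y,\ W_1\le w)\le2\exp\{-y^2/(2w)\}$.*

*b. For $1\le p<p'$, $\|\max_{h,t}|N_h(t)|\|_p\le C\sqrt{\ln 2d}\,\|\max_hW_h^{1/2}\|_{p'}$.*

**Proof.** Since $e^{x-x^2/2}\le1+x+x^2/2$, the process $\exp\{\lambda N-\lambda^2W/2\}$ is a supermartingale. This gives (a). For (b), normalize the last norm to one and take $\theta\in(p/p',1)$. Split according to whether $\max_hW_h^{1/2}>y^\theta$. The probability that the maximum exceeds $y\sqrt{\ln2d}$ is at most $y^{-\theta p'}+(2d)^{1-y^{2-2\theta}/2}$. Now integrate. $\mathcal{QED}$.

For an interval $I=(t',t'']$ write $I^+\equiv(t'-L,t'']$, and put

$$Q_{hh'}(I)\equiv\frac1n\sum_{t\in I}\epsilon_t^2\epsilon_{t-h}\epsilon_{t-h'},\qquad Q\equiv Q((0,n]),\qquad a_t\equiv\epsilon_t^2+E[\epsilon_t^2|\mathcal F_{t-1}].$$

By Cauchy–Schwarz, the variation of every $M_h$ over $I$ is at most $n^{-1}\sum_{I^+}a_t^2$. Let $r_0\equiv\min\{r,6\}$ and $p\equiv1+r_0/4\in(2,r_0/2)$. Lemma A.1.b gives

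$$\Big\|\max_{h\le L}\max_{t\in I}|M_h(t)-M_h(t')|\Big\|_p\le C(\ell|I^+|/n)^{1/2}.\tag{A.1}$$

Fix any nonrandom grid $0=t_0<\dots<t_R=n$ whose cells $I_i$ have lengths between $n/(2R)$ and $2n/R$. Write

$$\Delta_{i,h}\equiv M_h(t_i)-M_h(t_{i-1}),\quad \hat V_{j,h}\equiv\sum_{i\le j}\Delta_{i,h}^2,\quad \delta_i\equiv\max_h\max_{t\in I_i}|M_h(t)-M_h(t_{i-1})|.$$

Take $R=\lceil\ell^{C_1}\rceil$, with $C_1=C_1(r_0)\ge30$ so large that (A.1) implies, for large $n$,

$$\sum_iE[\delta_i^p]\le C\ell^{p/2}R^{1-p/2}\le\ell^{-30}.\tag{A.2}$$

Eventually every cell is longer than $L$. Finally, let $\vartheta\equiv(r_0-4)/(2r_0-4)$ and $J\equiv\lceil\ell^{41/\vartheta}\rceil$.

**Lemma A.2.** *Under Assumptions 1.a, 1.c and 2, statements (a)–(c) hold wpa1.*

*a. $\max_i\delta_i\le\ell^{-11}$, $\sum_i\delta_i^3\le\ell^{-29}$, and $\max_{j,h}|\hat V_{j,h}-V_h(t_j)|\le\ell^{-9}$.*

*b. For all $w_1,\dots,w_R\in\mathbb R^L$ with $|w_i|_1\le1$ and $|w_i|_\infty\le1/J$, the sequence $\zeta_t\equiv\sum_hw_{i,h}\epsilon_{t-h}$, $t\in I_i$, satisfies $n^{-1}\sum_ta_t\zeta_t^2\le\ell^{-40}$.*

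*c. There is a nonrandom set $\Pi\subset\mathbb R^L$ with $\ln|\Pi|\le\ell^{23}$ such that, for each $j$, some $\pi\in\Pi$ satisfies $2\ell^{-8}\le\pi_h-V_h(t_j)\le4\ell^{-8}$ for all $h$.*

*d. If Assumption 3 also holds, the $P^*$-covariance matrix $\hat Q$ of $[\sqrt n\hat\gamma_n(0)\hat\rho_n^{(dw)}(h)]_{h\le L}$ satisfies $|\hat Q-Q|_\infty=O_p(n^{-c})$.*

**Proof.**

**Claim (a).** The first two bounds follow from (A.2) and $p\le5/2$. The difference $\hat V_{j,h}-V_h(t_j)$ is the value at $t_j$ of a martingale with variation at most $4\max_i\delta_i^2\,n^{-1}\sum a_t^2=O_p(\ell^{-22})$. Apply Lemma A.1.a and a union bound over $h$.

**Claim (b).** Write $\langle\zeta\rangle_k\equiv(n^{-1}\sum_t|\zeta_t|^k)^{1/k}$. For $h<h'$, the sum $\sum_{I_i}\epsilon_{t-h}\epsilon_{t-h'}$ is an increment of $\sqrt nM_{h'-h}$. Expanding the square and using (A.1), uniformly in the weights,

$$\langle\zeta\rangle_2^2\le2\langle\epsilon\rangle_2^2/J+O_p(R\sqrt{\ell/n})=O_p(1/J).$$

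Jensen's inequality gives $\langle\zeta\rangle_{r_0}\le2\langle\epsilon\rangle_{r_0}$. By Hölder's inequality,

$$n^{-1}\sum a_t\zeta_t^2\le\langle a\rangle_2\langle\zeta\rangle_2^{2\vartheta}\langle\zeta\rangle_{r_0}^{2-2\vartheta}=O_p(J^{-\vartheta})=O_p(\ell^{-41}).$$

**Claim (c).** We use Maurey's sampling argument (Pisier, 1981). Observe that

$$V_h(t)=\int_0^{2\pi}\cos(h\theta)\,\frac1{2\pi n}\Big|\sum_{u\le t}\epsilon_u^2e^{iu\theta}\Big|^2d\theta.$$

The measure here is nonnegative, with mass at most $\langle\epsilon\rangle_4^4\le\ell$ wpa1. Draw $\lceil\ell^{21}\rceil$ frequencies from its normalization. By Hoeffding's inequality, some draw reproduces all $V_h(t)$, $h\le L$, within $C\ell^{-9}$. Round the frequencies to multiples of $L^{-2}$ and the mass to a multiple of $L^{-1}$. This adds an error $O(\ell/L)$ and leaves at most $\exp\{C\ell^{22}\}$ possible vectors. Add $3\ell^{-8}$ to every coordinate.

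**Claim (d).** Let $D_h$ be the vector of increments of $M_h$ over the bootstrap blocks. Apply (A.1) to intervals of length $b_n+L$. Since $p>2$, all within-block partial sums are $O_p(n^{-c})$. The argument for (a) then gives $\max_{h,h'}|D_h'D_{h'}-Q_{hh'}|=O_p(n^{-c})$.

Every interval of length $b_n$ has $\sum\epsilon_t^2\le(b_nn)^{1/2}\langle\epsilon\rangle_4^2$. By Cauchy–Schwarz on each block, using residuals changes $D_h$ by $O_p((b_n/n)^{1/4})$ in Euclidean norm. Centering changes it by at most $\sqrt{b_n}|\hat\gamma_n(h)|=O_p(\sqrt{\ell b_n/n})$. Both bounds are uniform in $h$. $\mathcal{QED}$.

Lemma 2.1 is a special case of the next result.

**Lemma A.3.** *Let Assumptions 1.a, 1.c and 2 hold. Let $j_0$ be nonrandom, and let $S$ be an $\mathcal F_{t_{j_0}}$-measurable set of lags. Then wpa1, for all $j\ge j_0$ and $f\in\mathcal G$,*

$$\Big|\sum_{h\in S}f(M_h(t_j))-\Sigma\Big|\le\frac{C(\Sigma+J)}\ell,\qquad \Sigma\equiv\sum_{h\in S}\Gamma f\big(M_h(t_{j_0}),V_h(t_j)-V_h(t_{j_0})\big).$$

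**Proof.**

**Step 1.** Fix $j$, $f$ and $\pi\in\Pi$, and let $g=\Gamma f$. Then $|\partial_m^kg|\le\ell^{3k}g$ and $\partial_vg=\partial_m^2g/2$. The function $F(x)=g(m+x,v-x^2)$ satisfies

$$F'=\partial_mg-x\,\partial_m^2g,\qquad F''=-2x\,\partial_m^3g+x^2\partial_m^4g.$$

Hence, for $|x|\le\ell^{-3}$ and $x^2\le v$,

$$|g(m+x,v-x^2)-g(m,v)-x\,\partial_mg(m,v)|\le C\ell^9|x|^3g(m,v).\tag{A.3}$$

Put $U_i\equiv\sum_{h\in S}g(M_h(t_i),(\pi_h-\hat V_{i,h})_+)$ and $\bar U\equiv U_{j_0}+J$. For $i>j_0$ and $h\in S$ define

$$w_{i,h}\equiv\frac{I(U_{i-1}\le2\bar U)}{2\ell^3\bar U}\,\partial_mg\big(M_h(t_{i-1}),(\pi_h-\hat V_{i-1,h})_+\big),$$

and set the other weights to zero. These weights are $\mathcal F_{t_{i-1}}$-measurable and satisfy the constraints in Lemma A.2.b. On the event of that lemma, the martingale $n^{-1/2}\sum\epsilon_t\zeta_t$ has variation at most $\ell^{-40}$. By Lemma A.1.a, outside a further event of probability $2\exp\{-\ell^{32}/2\}$, all partial sums of $w_i'\Delta_i$ are at most $\ell^{-4}$ in magnitude.

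**Step 2.** On $[-\ell^2,\ell^2]$, the functions $\ln(f+1/L)$ are $\ell^3$-Lipschitz with values in $[-\ell,1]$. They have a uniform $1/\ell$-net, with centers from $\mathcal G$, of cardinality $\exp\{O(\ell^6)\}$. Thus the conclusion of Step 1 holds wpa1 simultaneously for all $j$, all centers and all $\pi\in\Pi$.

We may now choose the random $\pi$ of Lemma A.2.c. For it, $\pi_h\ge\hat V_{i,h}$ when $i\le j$. By (A.3), Lemma A.2.a and induction on $i$, we have $U_i\le2\bar U$ and

$$|U_i-U_{j_0}|\le2\bar U/\ell+C\bar U\ell^{-20}.$$

Since $|\partial_v\ln g|\le\ell^6$, the quantities $U_j$ and $U_{j_0}$ equal the two sums in the lemma up to factors $1+O(\ell^{-2})$.

Finally, $|M_h(t)|\le\ell$ and $V_h(n)\le\ell$ for all $h,t$ wpa1. Each Gaussian law in $\Sigma$ then puts mass less than $1/L$ outside $[-\ell^2,\ell^2]$. Passing from a center to any $f\in\mathcal G$ therefore costs a factor $1+O(1/\ell)$ and an additive $O(1)$. $\mathcal{QED}$.

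We next isolate the end of the sample. Vectors and matrices are now indexed by $\mathcal H\equiv\{H+1,\dots,L\}$. Put $s_j\equiv1-t_j/n$. Let $t_*=t_{j_*}$ be the last grid point with

$$s\equiv s_{j_*}\ge A\ln\ell/\ell,\qquad A\equiv A_0K.$$

Here $A_0$ is a large constant depending only on $(r_0,B)$. Constants $c$ in exponents $\ell^{-cA}$ and $\ell^{-cA_0}$ depend only on $B$. We treat two cases together. The second is needed for Theorem 3.1.

* **Case I.** Assumption 1 holds. Put $\bar\varpi\equiv\max\{\varpi_n(m):n/\ell\le m\le n/\sqrt\ell\}$.
* **Case II.** Assumptions 1.a–c hold, $|e_t|\le B$, and $\sigma_t=1$ for $t>t_*$. Put $\bar\varpi\equiv0$.

In both cases $(\psi(H)+\bar\varpi)\ln\ell\to0$. Choose $\beta=\beta_n\to\infty$ with $\beta\le\ln\ell$ and $\beta^3(\psi(H)+\bar\varpi)\ln\ell\to0$. Take $K=\beta$ in Case I and $K=2B^8$ in Case II. Let $\bar\sigma\in[1/B,B]$ attain $\varpi_n(sn)$ within $1/n$. Define the $\mathcal F_{t_*}$-measurable forecast

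$$\tilde V_h\equiv V_h(t_*)+\bar\sigma^4s,$$

and put $\bar v\equiv3B^4$. Assumption 2 is in force from here on.

**Lemma A.4.** *In either case:*

*a. $\sum_{i>j_*}E|Q(I_i)-\bar\sigma^4(|I_i|/n)\,\mathrm{Id}|_\infty=o(1/(\beta^2\ell))$. In particular, $\max_{\mathcal H}|V_h(n)-\tilde V_h|=o_p(1/\ell)$.*

*b. Wpa1, for all $h\in\mathcal H$ and $j\le j_*$, we have $V_h(t_j)+s_j/\bar v\le\tilde V_h\le\bar v$, and the variation of $M_h$ over $(t_j,n]$ is at most $Ks_j$.*

**Proof.** Write $e_t^2=1+\eta_t+\tilde e_t$, where $\eta_t\equiv E[e_t^2|\mathcal F_{t-H}]-1$. For $h,h'\in\mathcal H$, the sums of $\tilde e_te_{t-h}e_{t-h'}$ and of $\tilde e_t$ each split into $H$ martingales, according to $t$ modulo $H$. The sums of $e_{t-h}e_{t-h'}$, $h\ne h'$, are martingales. The largest square root of their variations has $L_{r_0/4}$-norm $O(n^{1/2+2/r_0})$, because $\|\max_{|t|\le n}e_t^2\|_{r_0/2}=O(n^{2/r_0})$. By Lemma A.1.b, for all intervals $I\subset(0,n]$,

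$$\Big|\sum_Ie_t^2e_{t-h}e_{t-h'}-|I|\,I(h=h')\Big|\le\sum_I|\eta_te_{t-h}e_{t-h'}|+\sum_{I^+}|\eta_t|+\Xi.\tag{A.4}$$

Here $\Xi$ does not depend on $(I,h,h')$, and $E[\Xi]\le CH\sqrt\ell\,n^{1/2+2/r_0}=O(n^{1-c})$.

**Claim (a).** With $d_t=|\sigma_t-\bar\sigma|$, we have $|\sigma_t^2\sigma_{t-h}\sigma_{t-h'}-\bar\sigma^4|\le C(d_t+d_{t-h}+d_{t-h'})$. Apply Hölder's inequality on each $I_i^+$, which removes the dependence on $(h,h')$. Apply it again to the sum over $i$ and the expectation. The exponents are $q$ for $d_t$, $r/(r-2)$ for $\eta_t$, and $r$ for each factor $e$. Together with (A.4), this bounds the sum in (a) by $Cs(\psi(H)+\bar\varpi)+O(n^{-c})$, which has the stated order.

**Claim (b).** For stationary $X_t\ge0$, the maximal ergodic inequality states that

$$P\Big(\sup_m\frac1m\sum_{t=n-m+1}^nX_t>y\Big)\le E[X_0]/y.$$

Apply it to $|\eta_t|^{r/(r-2)}$ and, if $r<\infty$, to $|e_t|^r$. By Hölder's inequality, the right side of (A.4) is then $o_p(|I|)$, uniformly over intervals ending at $n$ of length at least $n/(2R)$. The bounds on $\tilde V_h$ follow from Assumption 1.c and (a). In Case I, the same inequality for $(e_t^2+E[e_t^2|\mathcal F_{t-1}])^2$ bounds all the variations by $O_p(1)s_j$. In Case II, use $a_t\epsilon_{t-h}^2\le2B^8$. $\mathcal{QED}$.

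The next lemma is the standard Lindeberg replacement argument.

**Lemma A.5.** *Let a bounded function $F$ and diagonal matrices $\Sigma_i$, $i>j$, be chosen $\mathcal F_{t_j}$-measurably. Suppose the entries of $\Sigma_i$ lie in $[0,C/R]$, and $\sup|\nabla^kF|_1\le C\lambda^k$ for $k\le4$, where $\lambda\le\ell^3$. With $\mathbf Z$ a standard normal vector,*

$$E\Big|E[F(M(n))|\mathcal F_{t_j}]-E_{\mathbf Z}F\Big(M(t_j)+\big(\textstyle\sum_{i>j}\Sigma_i\big)^{1/2}\mathbf Z\Big)\Big|\le C\lambda^2\sum_{i>j}E|Q(I_i)-\Sigma_i|_\infty+o(1).$$

**Proof.** Replace $\Delta_R,\Delta_{R-1},\dots$ successively by conditionally independent $N(0,\Sigma_i)$ vectors, and expand to second order. The linear terms have conditional mean zero, and $E[\Delta_i\Delta_i'|\mathcal F_{t_{i-1}}]=E[Q(I_i)|\mathcal F_{t_{i-1}}]$. Since $2<p<3$, the remainders total at most $C\lambda^p\sum_iE[\delta_i^p]+C\lambda^4/R=o(1)$. $\mathcal{QED}$.

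For fixed $\mu>0$, define the $\mathcal F_{t_*}$-measurable threshold $y_\mu$ by

$$\sum_{h\in\mathcal H}2\bar\Phi\big(y_\mu/\tilde V_h^{1/2}\big)=\mu.\tag{A.5}$$

By Lemma A.4.b, $\ell/\bar v\le y_\mu^2\le3\bar v\ell$ wpa1. Changing $y_\mu$ by $o(\ell^{-1/2})$ and the variances by $o(1/\ell)$ multiplies each term in (A.5) by $1+o(1)$.

If $G>0$ and $|G^{(k)}|\le C\lambda^kG$ for $k\le4$, then $G/(1+G)$ satisfies bounds of the same form. It therefore belongs to $\mathcal G$ when $\lambda\le\ell^2$ and $n$ is large. Let $\phi_{y,\lambda}$ be this function for $G(m)=2e^{-\lambda y}\cosh(\lambda m)$. Then

$$|\phi_{y,\lambda}(m)-I(|m|>y)|\le2e^{-\lambda||m|-y|}.\tag{A.6}$$

Lemma A.3 does not exclude a few exceptionally large coordinates. We exclude them by a barrier argument, in the spirit of Bramson (1978). Put $\nu\equiv1/(8\bar v^2)$.

**Lemma A.6.** *In either case, $\max_{\mathcal H}|M_h(t_*)|\le y_\mu(1-\nu s)$ wpa1.*

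**Proof.** By Lemma A.4.b, $V_h(t_j)\le\tilde V_h(1-8\nu s_j)$. Also $\bar\Phi(z')\le\bar\Phi(z)e^{-(z'^2-z^2)/2}$ for $z'\ge z\ge0$. Hence, for $j\le j_*$,

$$\sum_{\mathcal H}2\bar\Phi\big(y_\mu(1-2\nu s_j)/V_h(t_j)^{1/2}\big)\le\mu e^{-c\ell s_j}\le\mu\ell^{-cA}.\tag{A.7}$$

Let $z_j\equiv y_\mu(1-3\nu s_j/2)$, and apply Lemma A.3 to $\phi_{z_j,\ell^2}$. By (A.6) and (A.7), wpa1 at most $J$ lags in $\mathcal H$ have $|M_h(t_j)|\ge z_j$, for every $j\le j_*$. These lags belong to the set $S_j$ of the $J$ largest coordinates in magnitude at time $t_j$. That set is $\mathcal F_{t_j}$-measurable, even though $z_j$ is not.

Suppose $|M_h(t_*)|>y_\mu(1-\nu s)$. Let $j$ be the first index with $|M_h(t_j)|\ge z_j$. Then $h\in S_j$. Since $z_j$ increases with $j$, we also have $|M_h(t_j)|\le z_j+\ell^{-11}$. Consequently

$$|M_h(t_*)-M_h(t_j)|\ge\nu y_\mu s_j/3\ge c\sqrt\ell\,s_j.$$

By Lemmas A.1.a and A.4.b, the probability that this happens for some $j$ and some $h\in S_j$ is at most $2RJ\exp\{-c\ell s/K\}+o(1)\le2RJ\ell^{-cA_0}+o(1)$. This vanishes when $A_0$ is large. $\mathcal{QED}$.

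**Proof of Theorem 2.2.** The proof covers both cases. Write $T\equiv\max_{\mathcal H}|M_h(n)|$, $\lambda\equiv\beta\sqrt\ell$ and $d\equiv(\beta\ell)^{-1/2}$.

**Step 1.** Let $y\in\{y_\mu-d,y_\mu,y_\mu+d\}$, $\phi=\phi_{y,\lambda}$ and $g(m)\equiv\Gamma\phi(m,\bar\sigma^4s)$. We show that

$$\sum_{\mathcal H}g(M_h(t_*))\overset p\to\mu,\qquad\max_{\mathcal H}g(M_h(t_*))\overset p\to0.\tag{A.8}$$

The $N(0,\tilde V_h)$ density at $m$ is at most $\exp\{C\sqrt\ell\,||m|-y|\}$ times its value at $y$. Since $\beta\to\infty$, (A.5) and (A.6) give

$$\sum_{\mathcal H}\Gamma g(0,V_h(t_*))=\sum_{\mathcal H}\Gamma\phi(0,\tilde V_h)\overset p\to\mu.$$

On the set $\mathcal B\equiv\{m:|m|\le y_\mu(1-\nu s)\}$, (A.6) and the Gaussian tail bound give $g\le C\ell^{-cA}\le1/(J\ell)$. Let $f\equiv Jg/(1+Jg)\in\mathcal G$. Then $f/J\le g$ everywhere, and $f/J\ge(1-1/\ell)g$ on $\mathcal B$.

All $M_h(t_*)$ lie in $\mathcal B$ wpa1, by Lemma A.6. The laws $N(0,V_h(t_*))$ put total mass $o(1)$ outside $\mathcal B$, by (A.7). Applying Lemma A.3 to $f$ and dividing by $J$ proves (A.8).

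**Step 2.** For $z=z_n\in[0,1]$, let $F_{y,z}(m)\equiv\prod_{\mathcal H}(1-z\phi(m_h))$. A derivative of order $k\le4$ whose distinct indices form the set $S$ is bounded by

$$C\lambda^k\prod_{h\in S}z\phi(m_h)\prod_{h\notin S}(1-z\phi(m_h)).$$

These products sum to one over all $S$, so $|\nabla^kF_{y,z}|_1\le C\lambda^k$. Lemmas A.4.a and A.5, followed by (A.8), yield

$$E[F_{y,z}(M(n))]=E\prod_{\mathcal H}\big(1-zg(M_h(t_*))\big)+o(1)=e^{-z\mu}+o(1).$$

Take $z=3e^{-\lambda d}\to0$. On $|m|\le y_\mu$ we have $\phi_{y_\mu+d,\lambda}\le z\phi_{y_\mu,\lambda}$. With every $F$ evaluated at $M(n)$, it follows that

$$F_{y_\mu-d,1}-z\le I(T\le y_\mu)\le F_{y_\mu+d,1}+1-F_{y_\mu,z}.$$

Therefore

$$P(T\le y_\mu)\to e^{-\mu}.\tag{A.9}$$

By Lemma A.1.b, $\max_{h\le H}|M_h(n)|=O_p(\ell^{1/4})$. Using residuals changes these coordinates by $O_p(1)$, by Cauchy–Schwarz. It changes the others by $o_p(\ell^{-1/2})$. Thus (A.9) also holds for $\hat\gamma_n(0)\hat{\mathcal T}_n$.

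**Step 3.** Under $P^*$, the vector in Lemma A.2.d is $N(0,\hat Q)$. Its first $H$ coordinates have variances $O_p(1)$ and are negligible. On $\mathcal H$, let $\varrho_{hh'}$ be its correlations, $x_h\equiv y_\mu/\hat Q_{hh}^{1/2}$ and $p_h\equiv2\bar\Phi(x_h)$. Then $\sum p_h\overset p\to\mu$, $\max p_h\overset p\to0$, and $e^{-x_h^2/2}\le C\sqrt\ell\,p_h$ wpa1.

The two-sided normal comparison inequality (Berman, 1964; Leadbetter, Lindgren and Rootzén, 1983, Chapters 4 and 11) bounds the difference between the probability of the cube $[-y_\mu,y_\mu]^{\mathcal H}$ and $\prod(1-p_h)$ by

$$\sum_{h<h'}\frac{|\varrho_{hh'}|}{(1-\varrho_{hh'}^2)^{1/2}}\exp\Big\{-\frac{x_h^2+x_{h'}^2}{2(1+|\varrho_{hh'}|)}\Big\}.$$

Pairs with $|Q_{hh'}|\le\ell^{-2}$ contribute $O(1/\ell)(\sum p_h)^2$.

Each $h$ belongs to fewer than $J$ other pairs. Otherwise, put weights $\mathrm{sign}(Q_{hh'})/J$ on $J$ of its partners. Cauchy–Schwarz and Lemma A.2.b would give $\ell^{-2}\le(V_h(n)\ell^{-40})^{1/2}$, a contradiction.

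Lemma A.4.a and Cauchy–Schwarz on $(0,t_*]$ give $|\varrho_{hh'}|\le1-cs$. Charge each remaining pair to the member with the smaller $x_h$. These pairs contribute at most $CJs^{-1/2}\ell^{1/2-cA}\sum p_h\to0$.

Hence the bootstrap distribution function at $y_\mu$ converges in probability to $e^{-\mu}$. Also $\sum_{h\le L}2\bar\Phi(y_\mu/\hat Q_{hh}^{1/2})\overset p\to\mu$. These limits and (A.9) hold for every $\mu$, and both functions are monotone in the threshold. Claims (a) and (b) follow. $\mathcal{QED}$.

We turn to the counterexamples. Let $e_t=|e_t|z_t$ satisfy Assumption 1.a, where $|e_t|\le2$ is predictable and $z_t$ is a fair sign independent of $\mathcal F_{t-1}$. Suppose $\psi(m)=0$ for large $m$. The filtration carries auxiliary iid uniform variables. Let $A$ be the universal constant of Case II with $r=\infty$ and $B=2$. Fix $a\in(0,1/2]$ and $w\ge1$, and put

$$u\equiv10^{-4}\ln\ell/\ell,\qquad N\equiv\lfloor\ell^{3/4}\rfloor,\qquad g_n\equiv\lceil2An\ln\ell/\ell\rceil.$$

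An *intervention* at time $\tau$ has an $\mathcal F_\tau$-measurable target set $\mathcal C$ of $N$ lags. It divides the next $\lfloor wn/\ell\rfloor$ periods into $D\equiv\lceil\ell^6\rceil$ nearly equal pieces. On piece $i$ it sets

$$\sigma_t^2=1+a\cos(\theta_i(t-\tau)).$$

The $\theta_i$ are drawn at time $\tau$, independently and uniformly from $\{\theta\in[0,2\pi]:\cos(h\theta)\ge1/2\ \forall h\in\mathcal C\}$. Outside interventions, $\sigma_t=1$. The *leaders* at $\tau$ are the $N$ lags in $\mathcal H$ with the largest absolute sample covariances in the last $n-\lceil3un\rceil$ observations.

**Lemma A.7.** *Let interventions occur at nonrandom times at least $g_n$ apart. Suppose the last occurs at $\tau_2\in[n-2un,n-un]$ and targets the leaders. For any $\alpha,\varepsilon>0$ and all large $w$, $\liminf_nP(\hat p_n<\alpha)\ge1-\varepsilon$, uniformly over such schedules.*

**Proof.** Let $(\tau_1,\tau_2]$ be the window defining the leaders, and include $\tau_1,\tau_2$ in the grid. Let $M^0$ be the process obtained by omitting the last intervention. Define $\bar y$ by $2L\bar\Phi(\bar y)=1$.

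**Step 1** (variances). Between successive intervention times, the scale is known in advance. Discard the first $L+H$ terms of each such stretch. The argument for (A.4) then applies with these bounded weights and $\eta_t=0$. Uniformly in $I$ and $h,h'\in\mathcal H$,

$$Q_{hh'}(I)=I(h=h')\,n^{-1}\sum_I\sigma_t^2\sigma_{t-h}^2+O(n^{-c})\quad\text{in }L_1.\tag{A.10}$$

Divide the $N$-torus into $6^N$ equal boxes. By the pigeonhole principle, the set from which $\theta_i$ is drawn has normalized measure at least $6^{-N}=L^{-o(1)}$. In particular, all draws satisfy $|\sin\theta_i|\ge1/L$ wpa1. Summing the oscillating terms shows that $\sigma_t^2\sigma_{t-h}^2$ can be replaced on piece $i$ by $1+(a^2/2)\cos(h\theta_i)$, at a cost $O(L)$ in the sum.

By Parseval's identity, the conditional means of $\cos(h\theta_i)$ have sum of squares over $h$ at most $6^N$. By Hoeffding's inequality, wpa1 all partial sums of $\cos(h\theta_i)$ lie within $D\ell^{-2}$ of their conditional means. There are $O(\ell/\ln\ell)$ interventions in the sample. Hence, wpa1:

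* All but $L^{o(1)}$ lags in $\mathcal H$ satisfy $Q_{hh}(I)=|I|/n+o(1/\ell)$ for every $I$.
* All lags in $\mathcal H$ satisfy $V_h(n)\le1+o(1)$.
* The last intervention adds at least $wa^2/(5\ell)$ to the variance of each leader.

By Lemma A.2.d and a union bound under $P^*$, the test rejects wpa1 whenever $T\ge\bar y+C_\alpha/\sqrt\ell$. The constant $C_\alpha$ does not depend on $w$.

**Step 2** (the maximum without the last intervention). Case II applies to $M^0$ and to the samples $(0,\tau_2]$ and $(\tau_1,\tau_2]$. By Step 1, their thresholds $y_\mu$ equal $\bar y+O(\ell^{-1/2})$. Thus (A.9) gives

$$\max_{\mathcal H}|M_h^0(n)|=\bar y+O_p(\ell^{-1/2}),\qquad\max_{\mathcal H}|M_h(\tau_2)|=\bar y\sqrt{\tau_2/n}+O_p(\ell^{-1/2}).$$

Let $h^0$ attain the first maximum. Wpa1 its increment after $\tau_2$ has the sign of $M^0_{h^0}(n)$ and magnitude at least $u\sqrt\ell/2$.

**Step 3** ($h^0$ is a leader). Put $x\equiv\sqrt{2\ell}$ and $y(\theta)\equiv x-\theta\ln\ell/x$, so that $\bar y=y(1/2)+O(\ell^{-1/2})$. Consider events $E_h\subset\{|M_h^0(n)|\ge y(1)\}$ with $P(E_h|\mathcal F_{t_*})\le G(M_h(t_*))$, where $G(m)$ is a multiple of $\cosh(xm)$.

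By Lemmas A.6 and A.1.a, these probabilities are also at most $1/J$ wpa1, since $A_0$ is large. Now $\min\{G,1/J\}\le2f/J$ for $f=JG/(1+JG)\in\mathcal G$, and $\Gamma G(m,v)=G(m)e^{\ell v}$. Lemma A.3 gives, for $\tau\in\{0,\tau_1\}$ and $\mathcal F_\tau$-measurable $S\subset\mathcal H$, wpa1

$$\sum_{h\in S}P(E_h|\mathcal F_{t_*})\le3\sum_{h\in S}G(M_h(\tau))\,e^{\ell(V_h(t_*)-V_h(\tau))}+C/\ell.\tag{A.11}$$

The increments $Y_t$ of $M_h^0$ are conditionally symmetric with predictable magnitude. Hence $\exp\{\sum(\lambda_tY_t-\lambda_t^2Y_t^2/2)\}$ is a supermartingale. In the following bounds, intersect $E_h$ with the event that the quadratic variation of $M_h^0$ on subintervals $I$ of $(t_*,n]$ is at most $|I|/n+1/\ell$. By (A.10), that event holds for all $h\in\mathcal H$ wpa1.

(i) For $E_h=\{|M_h^0(n)|\ge y(\theta)\}$, $\theta\in(0,1)$, the choice $\lambda_t=\pm x$ gives $G(m)=CL^{-2}\ell^\theta e^{\ell s}\cosh(xm)$. By Step 1, $\sum_he^{\ell V_h(t_*)}\le CL^2e^{-\ell s}$. The number of such lags is therefore $O_p(\ell^\theta)$.

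(ii) Take $\theta=.55$, and require also that $|M_h^0(n)-M_h(\tau_2)|\ge.05\ln\ell/x$. Adding $\pm20x$ to $\lambda_t$ after $\tau_2$ multiplies $G$ by at most $C\ell^{-1}e^{880u\ell}$. The bound (A.11) is $O(\ell^{-.36})$.

(iii) Take $\theta=.55$ and $S=\{h:|M_h(\tau_1)|\ge.05\ln\ell/x\}$. Among lags with $V_h(\tau_1)\le3u$, the supermartingale with $\lambda_t=\pm21x$ gives $\sum_S\cosh(xM_h(\tau_1))=O_p(L\ell^{-1}e^{1323u\ell})$. The $L^{o(1)}$ exceptional lags contribute $L^{-1+o(1)}$ to (A.11), by (A.1) and Step 1. The bound (A.11) with $\tau=\tau_1$ is $O_p(\ell^{-.31})$.

By (ii) and (iii), $|M_{h^0}(\tau_2)-M_{h^0}(\tau_1)|\ge y(.65)$ wpa1. Products that straddle $\tau_1$ contribute $O_p(\sqrt{\ell L/n})$ uniformly in $h$. By (i) applied to the sample $(\tau_1,\tau_2]$, only $O_p(\ell^{.7})=o_p(N)$ of its lags reach $y(.7)$. Hence $h^0$ is a leader wpa1.

**Step 4** (the effect of the last intervention). Condition on $\mathcal F_{\tau_2}$, and consider the $N$ increments of the leaders after $\tau_2$. With or without the intervention, their rectangle probabilities are within $o_p(1)$ of those of independent centered normals with the variances in (A.10). This follows from Lemma A.5 after smoothing each side at scale $\ell^{-2}$. The smoothing error is $O(N\ell^{-2}u^{-1/2})=o(1)$.

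By Step 1, the intervention multiplies each standard deviation by at least $1+wa^2/(25u\ell)$. Couple the two normal vectors by scaling. An increment of magnitude at least $u\sqrt\ell/2$ then grows by at least $wa^2/(50\sqrt\ell)$. Steps 2 and 3 give, for each fixed $C'$,

$$P\Big(T\ge\bar y+\frac{wa^2/50-C'}{\sqrt\ell}\Big)\ge P\Big(\max_{\mathcal H}|M_h^0(n)|\ge\bar y-\frac{C'}{\sqrt\ell}\Big)-o(1).$$

By (A.9), the right side eventually exceeds $1-\varepsilon$ for some $C'$ that does not depend on $w$. Choose $w$ with $wa^2/50\ge C'+C_\alpha$. The sequence of schedules was arbitrary, which gives uniformity. $\mathcal{QED}$.

**Proof of Theorem 3.1.**

**Claim (b).** Use a single intervention, and let $w=w_n\le\omega(n)$ diverge slowly enough that the rejection probability in Lemma A.7 tends to one for every $\alpha$. With $\bar\sigma=1$, we have $\varpi_n(m)=0$ for $m<un/2$, and $\varpi_n(m)\le w_nn/(\ell m)$ otherwise. Thus $\varpi_n(m)\ln(n/m)\le Cw_n$.

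**Claim (a).** Let $\mathcal F_t$ be generated by iid vectors consisting of a sign $z_t$ and countably many uniform variables. Start from $e_t^{(0)}=z_t$. Suppose $e_t^{(j-1)}$ is a stationary causal function of finitely many of these vectors, with sign $z_t$, predictable magnitude, and square in $[1/2,2]$. After normalization, it is an admissible base process for Lemma A.7.

Take $a_j=2^{-j-2}$. Choose $w_j$ so that the lemma holds with $\alpha=1/j$ and $\varepsilon=1/4$. Then take $n=n_j$ large, and use fresh uniform variables in the following construction.

Mark each date independently with probability $1/n$. A mark starts an episode, which ends at the next mark or after $3n$ periods. Within an episode, intervene every $g_n$ periods and target the leaders, computed from the data of that episode only. Call the resulting scale $\sigma_t^{(j)}$, and put $e_t^{(j)}\equiv\sigma_t^{(j)}e_t^{(j-1)}$. This process has the same properties as $e_t^{(j-1)}$, since $\sum a_j\le1/4$. It depends on at most the last $4n_j$ vectors, and

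$$P(\sigma_t^{(j)}\ne1)\le\varepsilon_j\equiv Cw_j/\ln\ln L_{n_j}.$$

Consider the event that the last mark up to date $n$ lies in $(-n,0]$, and that an intervention falls in $[n-2un,n-un]$. Its probability is at least $(e^{-2}+o(1))un/g_n$. For large $n$ this exceeds a universal constant $2p_0>0$. Given the marks, the schedule is nonrandom. By Lemma A.7, the test based on $e_1^{(j)},\dots,e_n^{(j)}$ rejects at level $1/j$ with probability at least $p_0$.

Choose the $n_j$ to grow so fast that $\varepsilon_{j+1}\le\varepsilon_j/2$ and $n_j\varepsilon_{j+1}\to0$. By the Borel–Cantelli lemma, $e_t\equiv\lim_je_t^{(j)}$ exists. It is a bounded martingale difference. It is stationary and ergodic because it is a function of an iid sequence. Its first $n_j$ values agree with those of $e^{(j)}$ with probability tending to one. This proves the rejection bound, which is unaffected by normalizing $e_t$ to unit variance.

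Finally, if $4n_{j-1}<m\le4n_j$, then $e_t^{(j-1)}$ is independent of $\mathcal F_{t-m}$. Hence $\psi(m)\le C\varepsilon_j$. When $\liminf\ln L_n/\ln n>0$, this gives

$$\psi(m)\ln\ln m\le Cw_j\frac{\ln\ln m}{\ln\ln n_j}.$$

Only finitely many $m$ have $\omega(m)<w_j$, and $n_j$ is chosen after $w_j$. We can therefore make the right side at most $C\omega(m)$ throughout this range. $\mathcal{QED}$.
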